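# Global Convergence of Contrastive Divergence without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) trains an unnormalized model with a Markov chain that is run for only a few steps. Apart from special samplers whose update is the gradient of a convex loss, its known guarantees require a number of steps governed by the mixing time. We remove this requirement for exponential families with bounded features. On data from the model, CD with any ergodic, Lipschitz sampler and any number of steps converges almost surely to the true parameter, from every initialization and without projection. On a compact parameter set its squared error after $T$ iterations is $\mathcal O(1/T)$. For Ising models with $d$ spins and width $\lambda$, one Gibbs sweep per update gives squared error $\mathcal O(e^{44\lambda}d^2/T)$. This is optimal in $d$ and $T$, and it holds even where sampling from the model is intractable. The results extend to persistent chains that occasionally restart at a data point. For arbitrary data on a finite space, under a nondegeneracy condition, $\mathcal O(\log^3T)$ restarts make unprojected persistent CD converge to the exact maximum likelihood estimate with stepsize $c/t$, for every $c>0$.

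## 1 Introduction

Boltzmann machines, Markov random fields and other energy-based models specify a distribution up to its normalizing constant. The gradient of their log-likelihood contains an expectation under the model, which is usually intractable. Two families of algorithms replace it by the state of a Markov chain.

The first is contrastive divergence (Hinton, 2002). At each update, CD-$k$ starts a chain at a data point and runs it for $k$ steps, often with $k=1$. The update is biased (MacKay, 2001; Carreira-Perpiñán and Hinton, 2005) and need not be the gradient of any function (Sutskever and Tieleman, 2010). For exponential families, consistency has been proved when $k$ is large enough for mixing to make the bias smaller than the curvature of the likelihood (Jiang et al., 2018; Glaser et al., 2024).

The second is persistent CD, or PCD (Younes, 1988; Tieleman, 2008), which carries one chain from update to update. The chain slows down as the parameter grows. The classical convergence theory therefore uses a very small stepsize or truncates the parameter.

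Both theories rely on the chain approaching equilibrium. CD is used precisely when that takes too long, and for low-temperature models it takes time exponential in the dimension. To our knowledge, it has remained open whether CD with a general sampler and a fixed small $k$ converges to the true parameter at all. *This paper proves that it does for exponential families with bounded features, at a rate that need not deteriorate with the mixing time.*

### 1.1 Our Contribution

We do not compare the CD update with the likelihood gradient. We show that its component toward the true parameter is at least the amount by which one step of the sampler reduces the KL divergence from the data to the model (Lemma 1). That amount is nonnegative however biased the update is. Two further tools make this usable. One is a dimension-free lower bound on the reduction achieved by a Gibbs sweep (Lemma 3). The other controls a persistent chain under a moving parameter, uniformly in the time between restarts (Lemma 5).

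Our results are as follows.

1. On data from the model, CD converges globally and almost surely for every non-increasing Robbins–Monro stepsize (Theorem 1). On compact sets it has the parametric rate (Theorem 2). Both statements hold for every $k$, and for persistent chains with any positive restart probability.
2. For Ising models of bounded width, CD with a single sweep attains the minimax rate $d^2/T$ in polynomial time, with no high-temperature condition (Theorem 3).
3. For arbitrary data, polylogarithmically many restarts make PCD converge to the maximum likelihood estimate (MLE), with no projection and no restriction on the stepsize constant (Theorem 4).

### 1.2 Related Work

**Convergence analysis of CD:** Yuille (2004) gave abstract sufficient conditions for convergence. Jiang, Wu and Wong (2016) asked whether CD converges, whether its limit is consistent, and how the number of steps matters. Jiang et al. (2018) proved an $N^{-1/3}$ error bound for $N$ samples. Glaser et al. (2024) obtained the rate $N^{-1/2}$, allowed unbounded features, and proved near-efficiency after averaging. These analyses use a compact parameter set and need $k$ above a threshold determined by the contraction rate of the sampler. We need no such threshold.

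No mixing is needed in certain special cases. A single random-site or random-block Gibbs update gives the gradient of a pseudo-likelihood or composite likelihood (Hyvärinen, 2006; Asuncion et al., 2010), and an infinitesimal Langevin step gives score matching (Hyvärinen, 2007). These equivalences do not cover a full sweep or several consecutive updates.

**Convergence analysis of PCD:** Younes (1988, 1999) proved almost sure convergence with stepsize $c/t$ for a small model-dependent $c$. The permitted values are reported to be impractical (Borisenko et al., 2019). Larger steps can be used if the parameter is reset or projected onto expanding sets (Andrieu et al., 2005; Andrieu and Vihola, 2014). We restart only the chain and never alter the parameter. Random restarts, usually from noise, are common in practice (Du and Mordatch, 2019). Valsecchi Oliva et al. (2025) analyze a continuous-time multiscale model of PCD.

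**Stochastic approximation with Markovian samples:** Restart kernels were used for policy gradient methods by Konda (2002). Zou et al. (2019) and Xiong et al. (2020) bound the effect of a moving parameter by comparison with a chain whose parameter is frozen. The latter do so for a restart kernel, at a cost quadratic in the memory of the chain. Our Lemma 6 is this comparison, written in the Poisson-equation form of Benveniste et al. (1990). Lemma 5 uses entrywise perturbation, as in O'Cinneide (1993), to make the cost linear.

**Learning Ising models:** Ising models of bounded width can be learned efficiently by estimators designed for the purpose (Vuffray et al., 2016; Klivans and Meka, 2017; Dagan et al., 2021). What is new in Theorem 3 is that CD itself does so. Dagan et al. prove Frobenius-norm variance bounds under Ising measures, and we need one under a non-Ising posterior. We prove it with the test functions of Vuffray et al. and a second-moment calculation in the style of Chatterjee (2007). Posteriors given a corrupted sample also appear in recovery likelihood (Gao et al., 2021).

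## 2 Preliminary

### 2.1 Exponential Families

Let $\nu$ be a probability measure on a measurable space $\mathcal X$, and let $\phi:\mathcal X\to\mathbb R^n$ satisfy $\|\phi(x)-\phi(y)\|\le G$ for all $x,y$. The model is
$$p_\theta(dx)=\exp\big(\langle\theta,\phi(x)\rangle-\Lambda(\theta)\big)\,\nu(dx),\qquad\theta\in\mathbb R^n .$$
We take the family to be minimal, meaning that $\langle u,\phi\rangle$ is not $\nu$-almost surely constant for any $u\ne0$.

A *sampler* is a family of Markov kernels $K_\theta$ with $p_\theta K_\theta=p_\theta$. It need not be reversible. The kernel $K_\theta$ stands for all the sampling done in one update, such as $k$ Metropolis steps or $k$ Gibbs sweeps.

### 2.2 Update Rule of Contrastive Divergence

Let $p$ be the data distribution.

> **Algorithm 1 (CD with restarts).**
> **Input:** a closed convex set $\Theta\subseteq\mathbb R^n$, $\theta_1\in\Theta$, $Y_0\in\mathcal X$, stepsizes $\alpha_t>0$, restart probabilities $\varepsilon_t$.
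> For $t=1,2,\dots$:
> 1. Draw $X_t\sim p$, independently of the past.
> 2. With probability $\varepsilon_t$, independently, set $Z_t=X_t$. Otherwise set $Z_t=Y_{t-1}$.
> 3. Draw $Y_t\sim K_{\theta_t}(Z_t,\cdot)$ and set $g_t=\phi(X_t)-\phi(Y_t)$.
> 4. Set $\theta_{t+1}=\Pi_\Theta(\theta_t+\alpha_tg_t)$.

Hinton's CD is the case $\varepsilon_t=1$, and PCD is the case $\varepsilon_t=0$. Taking $\Theta=\mathbb R^n$ removes the Euclidean projection $\Pi_\Theta$.

### 2.3 Notations

We write $q\phi=\mathbb E_q\phi$ and $K\phi(x)=\int\phi(y)K(x,dy)$. Vector norms are Euclidean. We set $\|q-q'\|_{TV}=\sup_A|q(A)-q'(A)|$, so that $\|q\phi-q'\phi\|\le G\|q-q'\|_{TV}$. The symbol $\mathbb E_t$ denotes expectation given everything before iteration $t$, including $\theta_t$ and $Y_{t-1}$.

## 3 Convergence of CD with a Constant Restart Probability

In this section $\varepsilon_t=\varepsilon\in(0,1]$. We put $\tau=(1-\varepsilon)/\varepsilon$, so ordinary CD has $\tau=0$. All proofs are in the appendices.

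### 3.1 Mean Update and Dissipation

If $\theta$ is frozen, the time since the last restart is asymptotically geometric. The stationary mean of $g_t$ is therefore
$$F_\varepsilon(\theta)=p\phi-\sum_{j\ge1}\varepsilon(1-\varepsilon)^{j-1}\,pK_\theta^j\phi .\tag{1}$$
Define the *dissipation*
$$D(\theta)=\mathrm{KL}(p\,\|\,p_\theta)-\mathrm{KL}(pK_\theta\,\|\,p_\theta)\ \ge 0 .$$
This is the objective that Hinton (2002) called the contrastive divergence. The update is not its gradient, but the two are related as follows.

**Lemma 1 (Dissipation inequality).** *Suppose $\mathrm{KL}(p\|\nu)<\infty$. For every sampler, every $\varepsilon\in(0,1]$ and all $\theta,u$,*
$$\langle u-\theta,F_\varepsilon(\theta)\rangle\ \ge\ D(\theta)+\varepsilon\,\mathrm{KL}(pK_\theta\|p_u)-\mathrm{KL}(p\|p_u).$$

If $p=p_u$, the last term vanishes. The mean update then never points away from $u$.

### 3.2 Technical Assumptions

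**Assumption 1.** *There is $L>0$ such that $\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|_{TV}\le L\|\theta-\theta'\|$ for all $x\in\mathcal X$ and $\theta,\theta'\in\Theta$.*

Since $\phi$ is bounded, this holds on all of $\mathbb R^n$ for Gibbs updates, for Metropolis updates with a fixed proposal, and for their mixtures and compositions.

**Assumption 2.** *For each $\theta\in\Theta$, the only invariant probability measure of $K_\theta$ is $p_\theta$.*

This assumption is qualitative and imposes no rate of mixing. Some condition of this kind is necessary, since CD with the identity kernel never moves.

### 3.3 Convergence of CD

Let $p=p^*:=p_{\theta^*}$ with $\theta^*\in\Theta$, and put $h(\theta)=\langle\theta^*-\theta,F_\varepsilon(\theta)\rangle$.

**Lemma 2.** *Under Assumptions 1 and 2, $h$ is continuous on $\Theta$ and positive except at $\theta^*$. If $\Theta$ is compact, there is $\mu>0$ such that*
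$$h(\theta)\ge\mu\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta.\tag{2}$$

**Theorem 1 (Global convergence).** *Suppose Assumptions 1 and 2 hold, with $\Theta=\mathbb R^n$ allowed. Let $\alpha_t$ be non-increasing with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. For every $\varepsilon\in(0,1]$ and every initialization, $\theta_t\to\theta^*$ almost surely.*

**Theorem 2 (Convergence rate).** *Suppose Assumption 1 and (2) hold, and let $\alpha_t=2/(\mu t)$. Then for all $T\ge1$,*
$$\mathbb E\|\theta_{T+1}-\theta^*\|^2\le\frac{C_1}{T}+\frac{C_2(1+\log T)}{T^2},$$
*where*
$$C_1=\frac{8(1+2\tau)G^2}{\mu^2},\qquad C_2=\frac{24G^2\tau^2}{\mu^2}+\frac{32B^2}{\mu^4},\qquad B=2G^2L\tau(1+\tau).$$

For ordinary CD the bound is $8G^2/(\mu^2T)$. The guarantee also survives when a finite sample is reused.

**Corollary 1.** *Suppose Assumption 1 and (2) hold for $p^*$, and $\Theta$ has diameter $R$. Run Algorithm 1 with $\alpha_t=4/(\mu t)$ on the empirical distribution of $N$ independent samples from $p^*$. Then the bound of Theorem 2 holds with $\mu/2$ in place of $\mu$ and the additional term*
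$$\mathcal O\Big(\frac{G^2n\log(2+RL\sqrt N/\varepsilon)}{\mu^2N}\Big).$$

### 3.4 Implication on Low-Temperature Ising Models

The constant $\mu$ could still hide a mixing time. We now show that for Ising models it does not.

Let $\mathcal X=\{-1,1\}^d$, let $\nu$ be uniform, and let $\phi(x)=(x_ix_j)_{i<j}$. With the conventions $\theta_{ji}=\theta_{ij}$ and $\theta_{ii}=0$, the models of width $\lambda$ are
$$\Theta_\lambda=\Big\{\theta:\ \sum_j|\theta_{ij}|\le\lambda\ \text{ for all }i\Big\}.$$
A Gibbs sweep resamples the spins $1,\dots,d$ in order from their conditional distributions under $p_\theta$.

**Lemma 3 (Dissipation of one sweep).** *Let $K_\theta$ consist of $k\ge1$ sweeps, and let $p=p_{\theta^*}$. For all $\theta,\theta^*\in\Theta_\lambda$,*
$$D(\theta)\ge\tfrac14e^{-22\lambda}\|\theta-\theta^*\|^2 .$$

**Theorem 3 (Ising models).** *Run Algorithm 1 on $\Theta_\lambda$ with any $k\ge1$ sweeps per update and $\alpha_t=8e^{22\lambda}/t$. For every $\theta^*\in\Theta_\lambda$,*
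$$\mathbb E\|\theta_{T+1}-\theta^*\|^2\le\frac{256(1+2\tau)e^{44\lambda}d^2}{T}+\mathcal O\Big(\frac{e^{88\lambda}k^2d^6\tau^2(1+\tau)^2(1+\log T)}{T^2}\Big).$$
*The second term is zero for ordinary CD. Conversely, every estimator based on $T$ samples has mean squared error at least $\binom d2/(T+\pi^2d^2/\lambda^2)$ for some $\theta^*\in\Theta_\lambda$.*

For fixed $\lambda$ and $T\ge d^2$, CD with one sweep is thus minimax optimal up to a constant. With external fields the bound remains polynomial (Remark 1).

For $\lambda>1$, the set $\Theta_\lambda$ contains a pair of independent low-temperature Curie–Weiss models. Their magnetizations keep their signs for $e^{\Omega(d)}$ sweeps, because of the bottleneck at zero magnetization (see Levin et al., 2010). The features joining the two blocks decorrelate just as slowly, so an analysis that waits for mixing needs exponentially large $k$. For a large enough constant $\lambda$, even approximating the partition function on $\Theta_\lambda$ is intractable unless NP = RP (Sly and Sun, 2014).

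## 4 Convergence of PCD with Rare Restarts

### 4.1 Maximum Likelihood for Arbitrary Data

We now drop the assumption that the data come from the model. Let $\mathcal X$ be finite, let $\nu$ be uniform, and let $p$ be any distribution, such as an empirical one. The target is the MLE $\hat\theta$, the minimizer of $f(\theta)=\mathrm{KL}(p\|p_\theta)$. A constant restart probability is generally biased for this target, so we let $\varepsilon_t\to0$. We take $\Theta=\mathbb R^n$.

### 4.2 Technical Assumptions

**Assumption 3.** *Each $K_\theta$ is irreducible, and $K_\theta(x,y)\le e^{L\|\theta-\theta'\|}K_{\theta'}(x,y)$ for all $x,y,\theta,\theta'$.*

The entrywise bound holds for Gibbs updates and for Metropolis updates that propose the current state with positive probability. It is preserved by mixtures and compositions.

**Assumption 4.** *$D(\theta)\to\infty$ as $\|\theta\|\to\infty$.*

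Since $D\le f$ and $f$ is strictly convex, Assumption 4 implies that $\hat\theta$ exists and is unique. It follows from standard conditions on the data.

**Lemma 4.** *Let $K_\theta=K'_\theta K''_\theta$ be a composition of two samplers, with $K'_\theta$ applied first. Assumption 4 holds in each of the following cases.*

*(a) $\mathcal X=\{1,\dots,q\}^d$, $K'_\theta$ is a Gibbs update at a uniformly random site, and the log-pseudo-likelihood $\sum_i\mathbb E_p\log p_\theta(x_i\mid x_{-i})$ has a unique maximizer.*

*(b) $K'_\theta$ is a Metropolis update with the uniform proposal on $\mathcal X$, and the MLE exists.*

### 4.3 Convergence of PCD

The bound used in Section 3 charges $\tau^2$ for the movement of the parameter. That is too costly when restarts are very rare. We replace it by a bound on the stochastic matrix
$$M_{\theta,\varepsilon}=\sum_{j\ge0}\varepsilon(1-\varepsilon)^jK_\theta^j$$
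that does not deteriorate as $\varepsilon\to0$ or $\|\theta\|\to\infty$.

**Lemma 5.** *Under Assumption 3, for all $x,\theta,\theta'$ and all $\varepsilon,\varepsilon'\in(0,1/2]$,*
$$\|M_{\theta,\varepsilon}(x,\cdot)-M_{\theta',\varepsilon'}(x,\cdot)\|_{TV}\le2|\mathcal X|\big(L\|\theta-\theta'\|+2|\log(\varepsilon/\varepsilon')|\big).$$

**Theorem 4 (Convergence to the MLE).** *Suppose Assumptions 3 and 4 hold. Let $\varepsilon_t>0$ and put $\eta_t=\alpha_t/\varepsilon_t$. Suppose $\varepsilon_t$ and $\eta_t$ are eventually non-increasing, $\varepsilon_t\to0$, and*
$$\sum_t\alpha_t=\infty,\qquad\sum_t\eta_t\Big(\alpha_t+\log\frac{\varepsilon_t}{\varepsilon_{t+1}}\Big)<\infty.\tag{3}$$
*Then $\theta_t\to\hat\theta$ almost surely, from every initialization.*

The conditions hold for $\alpha_t=c/t$ with any $c>0$ and $\varepsilon_t=(\log t)^2/t$ for large $t$. In expectation, this algorithm differs from PCD in only $\mathcal O(\log^3T)$ of its first $T$ iterations. The conditions also hold for $\alpha_t=ct^{-a}$ and $\varepsilon_t=t^{-b}$ whenever $1/2<a\le1$ and $0<b<2a-1$.

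## 5 Conclusion

In exponential families with bounded features, CD does not need its chain to mix. The KL divergence dissipated in one step already drives the parameter to the truth, and for Ising models it does so at the minimax rate. The same inequality stabilizes a persistent chain that restarts very rarely.

Our results do not cover hidden units or a chain that never restarts, and Theorem 4 gives no rate. We have not optimized the dependence on $\lambda$.

# Supplementary Materials

## A Proof of Lemma 1

The log-density ratio of any two members of the family is bounded. So a distribution $q$ with finite KL divergence to one member has finite divergence to all of them, and
$$\mathrm{KL}(q\|p_\theta)-\mathrm{KL}(q\|p_u)=\langle u-\theta,q\phi\rangle-\Lambda(u)+\Lambda(\theta).$$
Since $p_\theta K_\theta=p_\theta$, data processing shows that $\mathrm{KL}(pK_\theta^j\|p_\theta)$ is finite and non-increasing in $j$. Subtract the identity for $q=pK_\theta^j$ from the identity for $q=p$:
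$$\langle u-\theta,\,p\phi-pK_\theta^j\phi\rangle=\big[\mathrm{KL}(p\|p_\theta)-\mathrm{KL}(pK_\theta^j\|p_\theta)\big]+\mathrm{KL}(pK_\theta^j\|p_u)-\mathrm{KL}(p\|p_u).$$
For $j\ge1$ the bracket is at least $D(\theta)$. Average with the weights in (1), and drop the nonnegative terms $\mathrm{KL}(pK_\theta^j\|p_u)$ for $j\ge2$. ∎

## B Proof of Lemma 2

Changing one factor of $K_\theta^j$ at a time and using Assumption 1 gives
$$\|K_\theta^j\phi(x)-K_{\theta'}^j\phi(x)\|\le jGL\|\theta-\theta'\|.\tag{4}$$
Hence $F_\varepsilon$ is $(GL/\varepsilon)$-Lipschitz and $h$ is continuous. Lemma 1 with $u=\theta^*$ and Pinsker's inequality give
$$h(\theta)\ge2\varepsilon\|p^*K_\theta-p^*\|_{TV}^2.\tag{5}$$
If the right side is zero, then $p^*=p_\theta$ by Assumption 2, and so $\theta=\theta^*$ by minimality.

Now let $\Theta$ be compact and suppose (2) fails for every $\mu>0$. Then there are $\theta_l\ne\theta^*$ with $h(\theta_l)/\|\theta_l-\theta^*\|^2\to0$. Continuity and positivity force $\theta_l\to\theta^*$. Along a subsequence, $(\theta_l-\theta^*)/\|\theta_l-\theta^*\|$ converges to a unit vector $u$. Since $\phi$ is bounded,
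$$\sigma_l:=\frac{p_{\theta_l}-p^*}{\|\theta_l-\theta^*\|}\ \longrightarrow\ \sigma:=\langle u,\phi-p^*\phi\rangle\,p^*$$
in total variation. By minimality $\sigma\neq0$. Invariance of $p_{\theta_l}$ and Assumption 1 give
$$\frac{p^*K_{\theta_l}-p^*}{\|\theta_l-\theta^*\|}=\sigma_l-\sigma_lK_{\theta_l}\ \longrightarrow\ \sigma-\sigma K_{\theta^*}.$$
By (5) this limit is zero. Then $p^*+\sigma/(2G)$ is a second invariant probability measure of $K_{\theta^*}$, which contradicts Assumption 2. ∎

## C Proof of Theorem 1

### C.1 Supporting Lemmas

The next two lemmas hold for any data distribution $p$. Define the accumulated bias of the frozen chain started at $y$ by
$$v_{\theta,\varepsilon}(y)=\sum_{j\ge1}(1-\varepsilon)^j\big(pK_\theta^j\phi-K_\theta^j\phi(y)\big).$$

**Lemma 6.** *We have $\|v_{\theta,\varepsilon}(y)\|\le G\tau$. With $v_t=v_{\theta_t,\varepsilon_t}$,*
$$\mathbb E_t[g_t+v_t(Y_t)]=F_{\varepsilon_t}(\theta_t)+v_t(Y_{t-1}).\tag{6}$$
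*Under Assumption 1, also $\|v_{\theta,\varepsilon}(y)-v_{\theta',\varepsilon}(y)\|\le2GL\tau(1+\tau)\|\theta-\theta'\|$.*

*Proof.* The first bound follows from $\sum_{j\ge1}(1-\varepsilon)^j=\tau$. The last follows from (4) and $\sum_{j\ge1}j(1-\varepsilon)^j=\tau(1+\tau)$.

For (6), write $K=K_{\theta_t}$, $\varepsilon=\varepsilon_t$, $m_j=pK^j\phi$ and $\delta_j=m_j-K^j\phi(Y_{t-1})$. The conditional law of $Y_t$ is $\varepsilon pK+(1-\varepsilon)K(Y_{t-1},\cdot)$. Thus $\mathbb E_tK^j\phi(Y_t)=m_{j+1}-(1-\varepsilon)\delta_{j+1}$ for $j\ge0$, and
$$\mathbb E_t[g_t+v_t(Y_t)]=\sum_{j\ge0}(1-\varepsilon)^j(m_j-m_{j+1})+\sum_{j\ge0}(1-\varepsilon)^{j+1}\delta_{j+1}.$$
The first sum equals $F_\varepsilon(\theta_t)$ by summation by parts. The second equals $v_t(Y_{t-1})$. ∎

**Lemma 7.** *Suppose Assumption 1 holds and $\varepsilon_t=\varepsilon$. Fix any $\theta^*\in\Theta$, and put $\Delta_t=\theta_t-\theta^*$ and $b_t=\langle\Delta_t,v_t(Y_{t-1})\rangle$. Then $|b_t|\le G\tau\|\Delta_t\|$ and*
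$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\alpha_t\langle\Delta_t,F_\varepsilon(\theta_t)\rangle+2\alpha_t(b_t-\mathbb E_tb_{t+1})+\alpha_t^2\big((1+2\tau)G^2+2B\|\Delta_t\|\big).$$

*Proof.* The projection is nonexpansive and $\|g_t\|\le G$. So $\|\theta_{t+1}-\theta_t\|\le\alpha_tG$ and
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\alpha_t\langle\Delta_t,g_t\rangle+\alpha_t^2G^2 .$$
By (6),
$$\mathbb E_t\langle\Delta_t,g_t\rangle=\langle\Delta_t,F_\varepsilon(\theta_t)\rangle+b_t-\mathbb E_t\langle\Delta_t,v_t(Y_t)\rangle .$$
By the two bounds of Lemma 6,
$$b_{t+1}-\langle\Delta_t,v_t(Y_t)\rangle=\langle\theta_{t+1}-\theta_t,v_{t+1}(Y_t)\rangle+\langle\Delta_t,v_{t+1}(Y_t)-v_t(Y_t)\rangle\le\alpha_t\big(G^2\tau+B\|\Delta_t\|\big).$$
Combining the three displays proves the claim. ∎

### C.2 Proof of Theorem 1

We use the theorem of Robbins and Siegmund (1971) in the following form. Suppose $V_t,H_t\ge0$ are adapted, $c_t\ge0$ are summable constants, and $\mathbb E_tV_{t+1}\le V_t+c_t(1+V_t)-H_t$. Then almost surely $V_t$ has a finite limit and $\sum_tH_t<\infty$.

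Put $V_t=\|\Delta_t\|^2+2\alpha_tb_t+2\alpha_t^2G^2\tau^2$. Since $2\alpha_t|b_t|\le\frac12\|\Delta_t\|^2+2\alpha_t^2G^2\tau^2$, we have $V_t\ge\frac12\|\Delta_t\|^2$. In particular $\|\Delta_t\|\le1+V_t$. Lemma 7 and $\alpha_{t+1}\le\alpha_t$ give
$$\mathbb E_tV_{t+1}\le V_t-2\alpha_th(\theta_t)+2(\alpha_t-\alpha_{t+1})\mathbb E_t|b_{t+1}|+\alpha_t^2\big((1+2\tau)G^2+2B\|\Delta_t\|\big).$$
Here $|b_{t+1}|\le G\tau(\|\Delta_t\|+\alpha_1G)$. The theorem therefore applies with $H_t=2\alpha_th(\theta_t)$ and $c_t=C(\alpha_t^2+\alpha_t-\alpha_{t+1})$ for a constant $C$.

Almost surely, $\Delta_t$ is bounded and $V_t-\|\Delta_t\|^2\to0$, so $\|\Delta_t\|$ converges. If the limit were positive, $\theta_t$ would eventually stay in a compact subset of $\Theta\setminus\{\theta^*\}$. By Lemma 2, $h$ is bounded away from zero there. This contradicts $\sum_t\alpha_th(\theta_t)<\infty$ and $\sum_t\alpha_t=\infty$. ∎

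## D Proofs of Theorem 2 and Corollary 1

We prove a slightly stronger statement. Let $p$ be arbitrary, and suppose that for some $\delta\ge0$,
$$\langle\theta-\theta^*,F_\varepsilon(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2+\delta\qquad\text{on }\Theta.\tag{7}$$
Then the bound of Theorem 2 holds with the additional term $8\delta/\mu$. Theorem 2 is the case $\delta=0$.

**Step 1: One-step recursion.** Put $r_t=\mathbb E\|\Delta_t\|^2$ and $\bar b_t=\mathbb Eb_t$. Apply Lemma 7, condition (7), and $2\alpha_t^2B\|\Delta_t\|\le\frac12\mu\alpha_t\|\Delta_t\|^2+2\alpha_t^3B^2/\mu$. This gives
$$r_{t+1}\le\big(1-\tfrac32\mu\alpha_t\big)r_t+2\alpha_t(\bar b_t-\bar b_{t+1})+\alpha_t^2(1+2\tau)G^2+\frac{2\alpha_t^3B^2}{\mu}+2\alpha_t\delta .$$

**Step 2: Summation.** Multiply by $t/\alpha_t=\mu t^2/2$, use $t^2-3t\le(t-1)^2-t$, and sum over $t\le T$. With $\ell=1+\log T$,
$$\frac{\mu T^2}{2}r_{T+1}+\sum_{t=1}^T\frac{\mu t}2r_t\le2\sum_{t=1}^T\bar b_t-2T\bar b_{T+1}+\frac{2T(1+2\tau)G^2}{\mu}+\frac{8B^2\ell}{\mu^3}+2T^2\delta .$$
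Since $|\bar b_t|\le G\tau\sqrt{r_t}$,
$$2|\bar b_t|\le\frac{\mu t}{2}r_t+\frac{2G^2\tau^2}{\mu t},\qquad2T|\bar b_{T+1}|\le\frac{\mu T^2}{4}r_{T+1}+\frac{4G^2\tau^2}{\mu}.$$
Therefore
$$\frac{\mu T^2}{4}r_{T+1}\le\frac{2T(1+2\tau)G^2}{\mu}+\Big(\frac{6G^2\tau^2}{\mu}+\frac{8B^2}{\mu^3}\Big)\ell+2T^2\delta .$$
Dividing by $\mu T^2/4$ proves the statement. ∎

**Proof of Corollary 1.** Let $\hat F_\varepsilon$ and $F_\varepsilon$ be the mean updates for the empirical and the true distribution. Put $\zeta=\sup_\Theta\|\hat F_\varepsilon-F_\varepsilon\|$. Given the sample, $\hat F_\varepsilon$ satisfies (7) with $\mu/2$ in place of $\mu$ and $\delta=\zeta^2/(2\mu)$. The additional error is thus at most $8\,\mathbb E\zeta^2/\mu^2$.

Both mean updates are averages of
$$\psi_\theta(x)=\phi(x)-\sum_{j\ge1}\varepsilon(1-\varepsilon)^{j-1}K_\theta^j\phi(x).$$
This function has norm at most $G$, and it is $(GL/\varepsilon)$-Lipschitz in $\theta$ by (4).

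Take a net of $\Theta$ with radius $\varepsilon/(L\sqrt N)$ and at most $(1+2RL\sqrt N/\varepsilon)^n$ points. Restricting the supremum to the net changes $\zeta$ by at most $2G/\sqrt N$. At each net point, $\|\hat F_\varepsilon-F_\varepsilon\|$ has mean at most $G/\sqrt N$. By McDiarmid's inequality it exceeds its mean by $s$ with probability at most $e^{-Ns^2/(2G^2)}$. A union bound and integration give $\mathbb E\zeta^2=\mathcal O\big(G^2n\log(2+RL\sqrt N/\varepsilon)/N\big)$. ∎

## E Proofs of Lemma 3 and Theorem 3

### E.1 A Variance Lower Bound

For a function $U$ on $\{-1,1\}^d$, let $\partial_iU=\frac12(U|_{x_i=1}-U|_{x_i=-1})$.

**Lemma 8.** *Let $\rho\propto e^U$. Suppose $|\partial_iU|\le\Gamma_1$ for all $i$, and $|\partial_i\partial_jU|\le c_{ij}$ for $i\ne j$, where $c_{ij}=c_{ji}$ and $\sum_{j\ne i}c_{ij}\le\Gamma_2$. Put $\kappa=1/\big((1+2\Gamma_2)\cosh^2\Gamma_1\big)$.*

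*Let $W=\sum_iw_ix_i+\sum_{i<j}w_{ij}x_ix_j$, with $w_{ji}=w_{ij}$. Put $a_i=\partial_iW$ and $\mathcal E=\sum_i\mathbb E_\rho a_i^2$. Then*
$$\mathbb E_\rho a_i^2\ge\kappa\sum_{j\ne i}w_{ij}^2\quad\text{for each }i,\qquad\mathrm{Var}_\rho(W)\ge\frac{\kappa\,\mathcal E}{4\cosh^2\Gamma_1}.$$

*Proof.* We may assume $W\neq0$. Put $\xi_i=x_ie^{-x_i\partial_iU}$ and $S=\sum_ia_i\xi_i$. Since $\rho(x_i\mid x_{-i})=e^{x_i\partial_iU}/(2\cosh\partial_iU)$,
$$\mathbb E[\xi_i\mid x_{-i}]=0,\qquad\mathbb E[\xi_i^2\mid x_{-i}]=1,\qquad\mathbb E[W\xi_i\mid x_{-i}]=\frac{a_i}{\cosh\partial_iU}.$$
The function $a_i$ does not depend on $x_i$. Hence $\mathbb ES=0$ and $\mathrm{Cov}(W,S)\ge\mathcal E/\cosh\Gamma_1$. The diagonal terms of $\mathbb ES^2$ sum to $\mathcal E$.

For $i\ne j$, condition on all other spins. Up to a constant, $U=rx_i+sx_j+\gamma x_ix_j$ with $|\gamma|\le c_{ij}$. The normalizer of this two-spin law is
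$$Z=2e^\gamma\cosh(r+s)+2e^{-\gamma}\cosh(r-s)\ge4\cosh\gamma .$$
Its probability mass multiplied by $\xi_i\xi_j$ equals
$$\frac{x_ix_je^{-\gamma x_ix_j}}{Z}=\frac{x_ix_j\cosh\gamma-\sinh\gamma}{Z}.$$
Write $a_i=\bar a_i+w_{ij}x_j$ and $a_j=\bar a_j+w_{ij}x_i$, where $\bar a_i,\bar a_j$ depend only on the other spins. Summing over $(x_i,x_j)$,
$$\mathbb E[a_ia_j\xi_i\xi_j\mid x_{-\{i,j\}}]=\frac4Z\big(w_{ij}^2\cosh\gamma-\bar a_i\bar a_j\sinh\gamma\big)\le w_{ij}^2+\min\{1,c_{ij}\}\,|\bar a_i\bar a_j| .$$
Pointwise, $|\bar a_i\bar a_j|\le a_i^2+a_j^2+2w_{ij}^2$. So $\mathbb E[a_ia_j\xi_i\xi_j]\le3w_{ij}^2+c_{ij}\mathbb E(a_i^2+a_j^2)$. Summing over ordered pairs and applying Cauchy–Schwarz gives
$$\mathrm{Var}(W)\ge\frac{\mathrm{Cov}(W,S)^2}{\mathbb ES^2}\ge\frac{\mathcal E^2}{\cosh^2\Gamma_1\,\big((1+2\Gamma_2)\mathcal E+3\sum_{i\ne j}w_{ij}^2\big)}.\tag{8}$$

For a linear function, (8) says that the variance is at least $\kappa$ times the sum of the squared coefficients. Applying this to $a_i-w_i=\sum_{j\neq i}w_{ij}x_j$ proves the first claim. Consequently $\sum_{i\ne j}w_{ij}^2\le\mathcal E/\kappa$. Substituting this and $1+2\Gamma_2\le1/\kappa$ into (8) proves the second claim. ∎

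### E.2 Proof of Lemma 3

By data processing, further sweeps only increase $D$. So we take $k=1$.

**Step 1: Writing the dissipation as a posterior variance.** One sweep has the kernel
$$K_\theta(x,y)=\prod_{i=1}^d\frac{e^{y_im_i}}{2\cosh m_i},\qquad m_i=\sum_{j<i}\theta_{ij}y_j+\sum_{j>i}\theta_{ij}x_j .$$
Put $w=\theta-\theta^*$ and $W=\langle w,\phi\rangle$. For $s\in[0,1]$, define
$$\rho_{s,y}(x)\propto e^{\langle\theta^*+sw,\phi(x)\rangle}K_\theta(x,y).$$
Then $\rho_{0,y}$ and $\rho_{1,y}$ are the laws of $x$ given $y$ under $p^*(x)K_\theta(x,y)$ and $p_\theta(x)K_\theta(x,y)$. These joint laws have KL divergence $\mathrm{KL}(p^*\|p_\theta)$, and their $y$-marginals are $p^*K_\theta$ and $p_\theta$. The chain rule gives
$$D(\theta)=\mathbb E_{y\sim p^*K_\theta}\mathrm{KL}(\rho_{0,y}\|\rho_{1,y})=\mathbb E_y\int_0^1(1-s)\,\mathrm{Var}_{\rho_{s,y}}(W)\,ds.\tag{9}$$
The second equality is Taylor's formula for $s\mapsto\log\mathbb E_{\rho_{0,y}}e^{sW}$.

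**Step 2: Bounding the variance.** We have $\rho_{s,y}\propto e^U$ with
$$U(x)=\langle\theta^*+sw,\phi(x)\rangle+\sum_l\big(y_lm_l-\log\cosh m_l\big).$$
The map $m\mapsto y_lm-\log\cosh m$ has first derivative bounded by $2$ and second derivative bounded by $1$. Both $\theta$ and $\theta^*+sw$ lie in $\Theta_\lambda$. Hence
$$|\partial_iU|\le\lambda+2\sum_l|\theta_{li}|\le3\lambda,\qquad|\partial_i\partial_jU|\le|\theta^*_{ij}+sw_{ij}|+\sum_l|\theta_{li}||\theta_{lj}| .$$
So Lemma 8 applies with $\Gamma_1=3\lambda$ and $\Gamma_2=\lambda+\lambda^2$. Its first claim gives $\mathcal E\ge2\kappa\|w\|^2$. Since $1+2\Gamma_2\le e^{2\lambda}$ and $\cosh\Gamma_1\le e^{3\lambda}$, its second claim gives
$$\mathrm{Var}_{\rho_{s,y}}(W)\ge\frac{\kappa^2\|w\|^2}{2\cosh^2\Gamma_1}\ge\tfrac12e^{-22\lambda}\|w\|^2 .$$
Substituting in (9) completes the proof. ∎

**Remark 1.** Suppose external fields are included in $\theta$ and counted in the width. The bounds $\Gamma_1$ and $\Gamma_2$ are unchanged. From $w_i^2\le2\mathbb Ea_i^2+2d\sum_jw_{ij}^2$ and Lemma 8, we get $\|w\|^2\le5d\,\mathcal E/\kappa$. Lemma 3 then holds with the constant $e^{-22\lambda}/(40d)$.

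### E.3 Proof of Theorem 3

By Lemmas 1 and 3, condition (2) holds with $\mu=e^{-22\lambda}/4$. Also $G^2\le2d^2$.

A site update sets the spin to $1$ with probability $(1+\tanh m_i)/2$, which is $\frac12$-Lipschitz in $m_i$. Couple two sweeps from the same state site by site. They disagree with probability at most $\sum_{i<j}|\theta_{ij}-\theta'_{ij}|\le d\|\theta-\theta'\|$. Thus Assumption 1 holds with $L=kd$, and Theorem 2 gives the upper bound.

For the lower bound, let $a=\lambda/d$. Give the coordinates of $\theta^*$ independent priors with density $a^{-1}\cos^2(\pi s/(2a))$ on $[-a,a]$. This prior is supported in $\Theta_\lambda$, and each coordinate has prior Fisher information $\pi^2/a^2$. One sample carries Fisher information $\mathrm{Var}(x_ix_j)\le1$ about $\theta_{ij}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a scalar parameter from below by the reciprocal of the sum of the prior information and the expected sample information. Applied conditionally on the other coordinates, it gives at least $1/(T+\pi^2/a^2)$ for each of the $\binom d2$ coordinates. ∎

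## F Proof of Lemma 4

Let $(X,Y)$ have law $P(x,y)=p(x)K'_\theta(x,y)$. By data processing and the chain rule,
$$D(\theta)\ge\mathrm{KL}(p\|p_\theta)-\mathrm{KL}(pK'_\theta\|p_\theta)=\mathbb E\log\frac{P(X\mid Y)}{Q(X\mid Y)},\qquad Q(x\mid y)=\frac{p_\theta(x)K'_\theta(x,y)}{p_\theta(y)} .$$
We have $\mathbb E\log P(X\mid Y)\ge-\log|\mathcal X|$ and $Q(x\mid y)\le\min\{1,e^{\langle\theta,\phi(x)-\phi(y)\rangle}\}$. Therefore
$$D(\theta)\ge\mathbb E\max\{0,\langle\theta,\phi(Y)-\phi(X)\rangle\}-\log|\mathcal X| .$$

In case (a), let $\mathcal N(x)$ be the states within Hamming distance $1$ of $x$, and let $\beta=1/(dq)$. In case (b), let $\mathcal N(x)=\mathcal X$ and $\beta=1/|\mathcal X|$. In both cases, $K'_\theta(x,\cdot)$ puts mass at least $\beta$ on the maximizers of $\langle\theta,\phi\rangle$ over $\mathcal N(x)$. Thus
$$D(\theta)\ge\beta\,\Psi(\theta)-\log|\mathcal X|,\qquad\Psi(\theta)=\sum_xp(x)\max_{z\in\mathcal N(x)}\langle\theta,\phi(z)-\phi(x)\rangle .$$

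The function $\Psi$ is continuous, nonnegative and positively homogeneous. Suppose $\Psi(u)=0$ for some $u\ne0$. Then every $x$ in the support of $p$ maximizes $\langle u,\phi\rangle$ over $\mathcal N(x)$. The pseudo-likelihood in case (a), or the likelihood in case (b), is then non-decreasing along every ray in direction $u$. This contradicts the existence of a unique maximizer. Hence $\Psi(\theta)\ge c\|\theta\|$ for some $c>0$. ∎

## G Proof of Lemma 5

With $\tau=(1-\varepsilon)/\varepsilon$, we have $M_{\theta,\varepsilon}=(I+\tau(I-K_\theta))^{-1}$. The matrix $\tau(I-K_\theta)$ is the Laplacian of the directed graph with weights $\tau K_\theta(x,y)$ for $x\ne y$.

Consider the spanning forests of this graph in which each tree is directed toward its root. Give each forest the product of its edge weights. The matrix-forest theorem (Chebotarev and Agaev, 2002) states that
$$M_{\theta,\varepsilon}(x,y)=\frac{\text{total weight of forests in which the tree of }x\text{ has root }y}{\text{total weight of all forests}} .$$

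On $(0,1/2]$ we have $|d\log\tau/d\log\varepsilon|\le2$. Passing from $(\theta,\varepsilon)$ to $(\theta',\varepsilon')$ therefore multiplies each edge weight by a factor in $[e^{-\delta},e^\delta]$, where $\delta=L\|\theta-\theta'\|+2|\log(\varepsilon/\varepsilon')|$.

A forest has fewer than $|\mathcal X|$ edges, so $M_{\theta',\varepsilon'}(x,y)\ge e^{-2|\mathcal X|\delta}M_{\theta,\varepsilon}(x,y)$ for all $y$. The total variation distance between the two rows is at most $1-e^{-2|\mathcal X|\delta}\le2|\mathcal X|\delta$. ∎

## H Proof of Theorem 4

Conditioning on finitely many initial iterations, we may assume that $\varepsilon_t\le1/2$ and that $\varepsilon_t,\eta_t$ are non-increasing from the start. Then $\alpha_t=\eta_t\varepsilon_t$ decreases to $0$. Condition (3) forces $\eta_t\to0$. Write $F_t=F_{\varepsilon_t}(\theta_t)$ and
$$\theta_{t+1}=\theta_t+\alpha_tF_t+e_t,\qquad e_t=\alpha_t(g_t-F_t).$$

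**Step 1: The series $\sum_te_t$ converges almost surely.** From the definitions,
$$\varepsilon\,v_{\theta,\varepsilon}(y)=pM_{\theta,\varepsilon}\phi-M_{\theta,\varepsilon}\phi(y)-\varepsilon\big(p\phi-\phi(y)\big).$$
This vector has norm at most $G$ by Lemma 6. By Lemma 5 it is Lipschitz in $(\theta,\log\varepsilon)$, with a constant $C$ depending only on $G$, $L$ and $|\mathcal X|$.

Put $a_t=\alpha_tv_t=\eta_t\varepsilon_tv_t$. For every $y$, we have $\|a_t(y)\|\le G\eta_t$ and
$$\|a_{t+1}(y)-a_t(y)\|\le c_t:=G(\eta_t-\eta_{t+1})+C\eta_t\Big(G\alpha_t+\log\frac{\varepsilon_t}{\varepsilon_{t+1}}\Big).$$
The constants $c_t$ are summable by (3).

By (6), $\xi_t=g_t+v_t(Y_t)-F_t-v_t(Y_{t-1})$ is a martingale difference, and
$$\sum_{t=1}^Te_t=\sum_{t=1}^T\alpha_t\xi_t+a_1(Y_0)-a_{T+1}(Y_T)+\sum_{t=1}^T\big(a_{t+1}(Y_t)-a_t(Y_t)\big).$$
All terms on the right other than the martingale converge.

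For the martingale, (6) gives
$$\mathbb E\|\xi_t\|^2=\mathbb E\|g_t+v_t(Y_t)\|^2-\mathbb E\|F_t+v_t(Y_{t-1})\|^2 .$$
Expand both squares, and use $\|g_t\|,\|F_t\|\le G$ and $\|v_t\|\le G/\varepsilon_t$. This yields
$$\alpha_t^2\,\mathbb E\|\xi_t\|^2\le\mathbb E\|a_t(Y_t)\|^2-\mathbb E\|a_t(Y_{t-1})\|^2+5G^2\alpha_t\eta_t .$$
Since $\|a_t(Y_t)\|^2\le\|a_{t+1}(Y_t)\|^2+2G\eta_1c_t$, the first two terms telescope:
$$\sum_t\alpha_t^2\,\mathbb E\|\xi_t\|^2\le G^2\eta_1^2+2G\eta_1\sum_tc_t+5G^2\sum_t\alpha_t\eta_t<\infty .$$
The martingale is bounded in $L^2$, so it converges almost surely. From now on, fix a sample path on which $\sum_te_t$ converges.

**Step 2: The iterates are bounded.** Put $r_t=\sum_{s\ge t}e_s$, so that $r_t\to0$. The sequence $z_t=\theta_t+r_t$ satisfies $z_{t+1}=z_t+\alpha_tF_t$.

Lemma 1 with $u=0$ gives $\langle\theta_t,F_t\rangle\le\log|\mathcal X|-D(\theta_t)$, whatever the value of $\varepsilon_t$. Therefore
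$$\|z_{t+1}\|^2-\|z_t\|^2\le2\alpha_t\Big(\log|\mathcal X|+G\sup_s\|r_s\|+\tfrac12\alpha_1G^2-D(\theta_t)\Big).$$
By Assumption 4, there is $R$ such that the right side is negative whenever $\|z_t\|\ge R$. Hence $\|z_t\|\le\max\{\|z_1\|,R+\alpha_1G\}$ for all $t$, and $\theta_t$ is bounded as well.

**Step 3: The limit is the MLE.** From (1),
$$F_\varepsilon(\theta)=\frac{p\phi-pM_{\theta,\varepsilon}\phi}{1-\varepsilon}.$$
Since $K_\theta$ is irreducible, $pM_{\theta,\varepsilon}\to p_\theta$ as $\varepsilon\to0$. So $F_\varepsilon(\theta)\to p\phi-p_\theta\phi=-\nabla f(\theta)$ pointwise. By Lemma 5 the functions $F_\varepsilon$ share a Lipschitz constant, so the convergence is uniform on compact sets. Together with Step 2 and $r_t\to0$, this gives $F_t=-\nabla f(z_t)+o(1)$.

The Hessian of $f$ is $\mathrm{Cov}_{p_\theta}(\phi)$, which is continuous and positive definite. On a ball containing $\hat\theta$ and all $z_t$, it is at least $cI$ for some $c>0$. Thus
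$$\|z_{t+1}-\hat\theta\|^2\le(1-2c\alpha_t)\|z_t-\hat\theta\|^2+o(\alpha_t).$$
Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, we conclude that $z_t\to\hat\theta$. Hence $\theta_t\to\hat\theta$. ∎
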